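# On the Worst-Case Metric Entropy of a Concept Class and Its Possible Rates of Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

In [14], Kulkarni compared the Vapnik-Chervonenkis (VC) dimension $d$ of a concept class with its metric entropy under different distributions. By his lower bound and the upper bounds of Dudley and Haussler, the entropy under the worst distribution lies between the orders $d$ and $d\log(1/\epsilon)$. We ask which functions of $\epsilon$ in this range actually occur.

This report answers the question up to absolute constants. We first show that the worst-case entropy is the logarithm of the growth function at $d/\epsilon$, with a sharp error term, and that one distribution attains it at all accuracies at once. We then prove that, up to a constant, the entropy divided by $\log^2(1/\epsilon)$ cannot increase as $\epsilon$ decreases. The exponent 2 is best possible, and there are no further restrictions beyond elementary ones. As a consequence, we determine the order of the logarithm of the extremal trace function of set families for all values of its parameters.

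## 1 Introduction

In [5], Benedek and Itai characterized learnability under a fixed distribution by the existence of finite covers. Kulkarni [14] identified their condition with finite metric entropy and examined how large this entropy can be made by varying the distribution. Let $H(t)$ be the largest entropy of a given class, over all distributions, at accuracy $\epsilon=e^{-t}$. A lower bound from [14] and Haussler's form [11] of a bound of Dudley [9] give
$$d\lesssim H(t)\lesssim dt\qquad(t\ge3).$$
Throughout, $\lesssim$ and $\asymp$ hide absolute constants, which do not depend on the class, its dimension, or the accuracy.

Both bounds are attained, but they do not say how a class can move from one to the other. One might guess that anything is possible, so that a class could meet the lower bound at accuracy $\epsilon$ and the upper bound at $\epsilon^2$. One might instead guess that the upper bound is the case $t=3$ of a general rule $H(T)\lesssim(T/t)H(t)$. Both guesses are false. We prove that every class of finite dimension satisfies
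$$H(T)\lesssim (T/t)^2\,H(t)\qquad(3\le t\le T),\tag{1}$$
and that every function obeying (1) and the elementary restrictions is, up to constants, the worst-case entropy of some class.

The closest earlier work is of two kinds. The first relates entropy to the growth function. Assouad [3] showed that for a fixed class the worst-case covering number and the growth function have the same polynomial order. Haussler [11] bounded the former by the latter, and a remark in Section 3 of [14] gives a converse which loses a factor of about $d^d$. The second kind asks how one value of the growth function restricts another. Cheong, Goaoc and Nicaud [8] and Bukh and Goaoc [6] fixed the smaller argument and let the larger tend to infinity. Alon, Moshkovitz and Solomon [2] found the exact exponent for families of polynomial size when the two arguments are proportional, and noted that the general range was wide open. We know of no earlier form of (1).

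Section 2 contains definitions and the earlier results that we use. In Section 3 we express $H$ through the growth function and construct a distribution that is worst at every accuracy. In Section 4 we prove (1) and our main result, Proposition 6, which characterizes the possible functions $H$. Section 5 gives a summary and some related work.

## 2 Definitions and Previous Results on Entropy and Traces

Let $C$ be a class of measurable subsets of $X$ with VC dimension $1\le d<\infty$. For a distribution $P$, put $d_P(a,b)=P(a\Delta b)$.

**Definition 1 (Worst-Case Metric Entropy)** *Let $N(\epsilon,C,P)$ be the least number of open $d_P$-balls of radius $\epsilon$, with centers in $C$, that cover $C$. For $t\ge0$, define*
$$H(t)=\sup_P\,\ln N(e^{-t},C,P).$$

**Definition 2 (Growth Function)** *The* traces *of $C$ on $Y\subseteq X$ are the sets $c\cap Y$ with $c\in C$. For real $n\ge0$, let $\Pi(n)$ be the largest number of traces on a set of at most $n$ points. For $t\ge0$, define*
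$$G(t)=\ln\Pi(de^t),\qquad g(t)=2+G(t)/d.$$

Concepts at mutual distance at least $2\epsilon$ lie in different balls of any $\epsilon$-cover. A maximal set of concepts at mutual distance at least $\epsilon$ is itself an $\epsilon$-cover. As observed in [14],
$$Q\ge\lambda P\quad\text{implies}\quad N(\lambda\epsilon,C,Q)\ge N(\epsilon,C,P).\tag{2}$$
We will also use the estimate
$$\sum_{i\le\ell}\binom ni\le z^{-\ell}(1+z)^n\le z^{-\ell}e^{zn}\qquad(0<z\le1).\tag{3}$$

The following is Proposition 3 of [14].

**Theorem 1** *There is a distribution $P_0$ such that $\ln N(\epsilon,C,P_0)\ge2(\frac12-2\epsilon)^2d$ for all $\epsilon\le\frac14$.*

A *complex* is a nonempty family of subsets of a finite set which is closed under taking subsets. Its members are called *faces*, and its traces on $U$ are just the faces contained in $U$. The next result is due to Alon [1] and Frankl [10].

**Theorem 2** *For every nonempty family $F_0$ of subsets of a finite set $Y$, there is a complex $F$ on $Y$ with $|F|=|F_0|$ which has no more traces than $F_0$ on any subset of $Y$.*

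Say that a complex is *dominated by $C$* if every set $U$ contains at most $\Pi(|U|)$ of its faces. The faces of such a complex have at most $d$ points. By Theorem 2, for every $T\ge0$ there is a dominated complex with $e^{G(T)}$ faces on at most $de^T$ points. We record some standard facts.

**Lemma 1** *For $0\le t\le T$:*

*(i) $d\ln2\le G(t)\le d(t+1)$.*

*(ii) $G(t)\ge\min(t,\ln|C|)$, and $\sup G=\ln|C|$.*

*(iii) $G(t)\le G(T)\le G(t)+d(T-t+2)$.*

**Proof:** Part (i) follows from the existence of a shattered set of size $d$ and from Sauer's lemma [20].

For (ii), while two concepts have the same trace we can add a point that separates them. Hence $\Pi(n)\ge\min(\lfloor n\rfloor+1,|C|)$.

For (iii), take a dominated complex with $e^{G(T)}$ faces on $n\le de^T$ points, and let $m=\lfloor de^t\rfloor$. We may assume $m\le n$. A random $m$-subset contains any given face with probability at least
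$$\binom md\Big/\binom nd\ge\left(\frac m{en}\right)^d\ge e^{-d(T-t+2)}.$$
Some $m$-subset therefore contains at least this fraction of the faces. ∎

The next bound is Haussler's packing lemma [11]. Since we need the dependence on $d$, we recall the proof, in the form due to Chazelle (see [15]).

**Theorem 3** *For all $t\ge0$ we have $H(t)\le G(t)+5d$.*

**Proof:** Let $F\subseteq C$ be finite, with mutual $d_P$-distances at least $\epsilon=e^{-t}$. Put $m=\lceil8d/\epsilon\rceil$ and draw $x_1,\dots,x_m$ independently from $P$. By [12], there is a rule which predicts the label of $x_m$ from the labeled points $x_1,\dots,x_{m-1}$, and which errs with probability at most $2d/m$ for every target in $F$.

Choose $c$ uniformly from $F$. Choose $c'$ uniformly among the members of $F$ that agree with $c$ on $x_1,\dots,x_{m-1}$. Then $c'$ is also uniform and independent of the sample, and the rule makes the same prediction for both targets. Therefore
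$$\epsilon\left(1-\frac{\Pi(m-1)}{|F|}\right)\le\epsilon\Pr\{c\ne c'\}\le\Pr\{x_m\in c\Delta c'\}\le\frac{4d}m\le\frac\epsilon2.$$
Thus $|F|\le2\Pi(8d/\epsilon)$, and Lemma 1(iii) gives the result. ∎

Finally, we need the metric Ramsey theorem of Mendel and Naor [16], which sharpens a result of [4].

**Theorem 4** *Let $(F,\rho)$ be a finite metric space and let $0<\theta<1$. There is a subset of at least $|F|^{1-\theta}$ points carrying an ultrametric $u$ with $\rho\le u\le(128/\theta)\rho$.*

## 3 Relationships Between Metric Entropy and the Growth Function

The lower bounds in [14] use uniform distributions on finite sets. Under the uniform distribution on $n$ points, distinct traces are at least $1/n$ apart. To raise this to $r/n$ by greedy selection, one gives up a factor of about $e^{r\ln(n/r)}$ in the number of traces. Our first result shows that a suitable nonuniform distribution makes the loss independent of $n$.

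**Proposition 1** *Let $F$ be a family of $e^h$ subsets of a nonempty set $Y$ with $|Y|\le n$, and let $r>0$. There is a distribution $P$ on $Y$ under which at least $\exp(h-280\sqrt{rh})$ members of $F$ are at mutual distance at least $r/n$.*

**Proof:** We may take $n=|Y|$. Put $R=40\sqrt{rh}$, so that we need $e^{h-7R}$ members. If $r\le1$ the uniform distribution works, and if $R\ge h$ one member suffices. So assume $1\le R<h\le n$.

Apply Theorem 4 to the Hamming metric with $\theta=R/h$. We obtain at least $e^{h-R}$ members and an ultrametric $u$ on them with
$$|a\Delta b|\le u(a,b)\le D|a\Delta b|,\qquad D=128h/R.$$
Let $R_i=2^{-i}R$ and $I=\lceil\log_2(n/R)\rceil$. Each relation $u\le R_i$ is an equivalence relation. Since $R_I\le R^2/n$, inequality (3) with $z=R/n$ shows that a class of the relation $u\le R_I$ has at most $e^{2R}$ members. Keep one member of each such class, and call the resulting family $F'$. Then $|F'|\ge e^{h-3R}$.

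For $0\le i<I$, choose a representative of each class of the relation $u\le R_i$ on $F'$. Let $E_i(a)$ be the symmetric difference of $a$ and its representative, so that $|E_i(a)|\le R_i$.

Give the points independent weights $w(x)\in\{1,2,4,\dots\}$ with $\Pr\{w(x)\ge2^i\}=4^{-i}$. Say that $a\in F'$ *survives* if $w\ge2^i$ throughout $E_i(a)$ for every $i<I$. This has probability at least
$$4^{-\sum_i iR_i}\ge4^{-2R}\ge e^{-3R}.$$
The mean of $w(x)$ given $w(x)\ge2^i$ is $\frac32\cdot2^i$. Hence the mean of the total weight $w(Y)$, given that $a$ survives, is at most
$$\tfrac32\Big(n+\sum_{1\le i<I}2^iR_i\Big)=\tfrac32\big(n+(I-1)R\big)\le3n.$$
By Markov's inequality, with probability at least $\frac12e^{-3R}$ the set $a$ survives and $w(Y)\le6n$. So there is a choice of weights with $w(Y)\le6n$ and at least $\frac12e^{h-6R}\ge e^{h-7R}$ survivors.

Let $a,b$ be distinct survivors. If $u(a,b)>R$, then $w(a\Delta b)\ge|a\Delta b|>R/D$. Otherwise $R_{i+1}<u(a,b)\le R_i$ for some $0\le i<I$. Then $a$ and $b$ share a representative at level $i$, so $a\Delta b\subseteq E_i(a)\cup E_i(b)$ and
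$$w(a\Delta b)\ge2^iR_{i+1}/D=R/(2D).$$
With $P=w/w(Y)$, in both cases $d_P(a,b)\ge R/(12Dn)=R^2/(1536hn)\ge r/n$. ∎

We can now show that Haussler's bound is nearly attained by every class.

**Proposition 2** *For all $t\ge0$,*
$$G(t)-d\ln g(t)-400d\;\le\;H(t)\;\le\;G(t)+5d.$$

**Proof:** The upper bound is Theorem 3. For the lower bound, write $g=g(t)$ and $s=t-\ln g$. If $s<0$, the left side is negative by Lemma 1(i).

Otherwise, apply Proposition 1 to a family of $e^{G(s)}$ traces on at most $n=de^s$ points, with $r=2d/g$. Here $r/n=2e^{-t}$ and $rG(s)\le2d^2$. Hence $H(t)\ge G(s)-280\sqrt2\,d$. By Lemma 1(iii), $G(s)\ge G(t)-d\ln g-2d$. ∎

Two comments are in order. First, $H(t)/G(t)\to1$ whenever $G(t)/d\to\infty$, uniformly over all classes and accuracies. The arguments with uniform distributions mentioned above give the error term $d\ln\min(d,t)$, which can be much larger than $G(t)$ itself.

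Second, neither bound can be improved by more than $O(d)$. For the upper bound, let $X$ be $d$ disjoint copies of $[0,1]$ with the uniform distribution, and let a concept consist of an initial segment of each copy. A ball of radius $\epsilon$ occupies volume at most $(2e\epsilon)^d$ in the parameter cube. So $H(t)\ge d(t-2)\ge G(t)-3d$.

For the lower bound, let $C$ consist of all sets of at most $d$ integers, and let $2\le t\le d$ and $\epsilon=e^{-t}$. Given any $P$ and any concept, delete its points in increasing order of mass for as long as the deleted mass stays below $\epsilon$. If $d+1-i\ge1$ points remain, then at most $i-1$ were deleted, so each remaining point has mass at least $\epsilon/i$. The remainders form an $\epsilon$-cover. Using (3) with $z=\epsilon t/2$, for which $ze^{z/\epsilon}\le1/e$, we get
$$N(\epsilon,C,P)\le1+\sum_{i=1}^d\binom{\lfloor i/\epsilon\rfloor}{d+1-i}\le1+z^{-d-1}\sum_{i\ge1}(ze^{z/\epsilon})^i\le2z^{-d-1}.$$
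Thus $H(t)\le dt-d\ln t+3d$. Since $G(t)\ge d(t-1)$ and $g(t)\le et$, this class has $H(t)\le G(t)-d\ln g(t)+5d$.

The distribution in Theorem 1 does not depend on $\epsilon$, whereas the one in Proposition 2 does. The next result removes this dependence.

**Proposition 3** *There is a single distribution $P^*$ such that, for all $t\ge0$,*
$$\ln N(e^{-t},C,P^*)\ge G(t)-3d\ln g(t)-404d,$$
*and such that, for all $t\ge3$,*
$$\ln N(e^{-t},C,P^*)\asymp H(t)\asymp G(t).$$

**Proof:** For $j\ge1$, let $w_j=1/(2j(j+1))$. Let $t_j$ be the least $t\ge0$ with $G(t)\ge jd$, if there is one, and put $s_j=t_j-\ln(1/w_j)$. If $s_j\ge0$, let $P_j$ attain the supremum defining $H(s_j)$. Such a distribution exists because the covering numbers are bounded integers. In all other cases let $P_j$ be the distribution $P_0$ of Theorem 1. Define
$$P^*=\tfrac12P_0+\sum_{j\ge1}w_jP_j.$$

Fix $t$, and let $g=g(t)$ and $j=\lfloor G(t)/d\rfloor$. The first claim is trivial if $j=0$. Otherwise $t_j\le t$ and $\ln(1/w_j)\le2\ln g+1$. If $s_j<0$, then $G(t)\le G(t_j)+d\le d(2\ln g+3)$, and the claim is again trivial. If $s_j\ge0$, then (2) and Proposition 2 give
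$$\ln N(e^{-t},C,P^*)\ge H(s_j)\ge G(s_j)-d\ln g-400d.$$
By Lemma 1(iii), $G(s_j)\ge G(t_j)-d(2\ln g+3)\ge G(t)-d(2\ln g+4)$. This proves the first claim.

In particular, the entropy under $P^*$ is at least $G(t)/2$ once $G(t)/d$ exceeds an absolute constant. For $t\ge3$ it is also at least $\ln N(\frac18,C,P_0)\ge d/8$. Hence it is always $\gtrsim G(t)$ for $t\ge3$. Finally, $H(t)\lesssim G(t)$ by Theorem 3 and Lemma 1(i). ∎

## 4 Results on the Possible Rates of Growth

By Proposition 3, it remains to find the possible functions $G$. We begin with (1), whose proof has two steps. The first reduces counting the faces of a complex to a weighted count in which large faces are discounted. It is a container argument in the tradition of Kleitman and Winston [13]. Weights of this kind were used to build containers by Campos and Samotij [7].

**Lemma 2** *Let $F$ be a complex dominated by $C$, let $s>0$, and put $Z=\sum_{A\in F}e^{-s|A|}$. Then*
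$$\ln|F|\le2\ln Z+G(2s).$$

**Proof:** For a set $B$, let $Z_B=\sum_{A\in F,\,A\supseteq B}e^{-s|A\setminus B|}$. If $B$ is a face, then $Z_B\ge1$. Since faces have at most $d$ points,
$$\sum_{x\notin B}Z_{B\cup\{x\}}\le de^sZ_B.$$
So for a face $B$, the set $U_B=\{x\notin B:Z_{B\cup\{x\}}\ge e^{-s}Z_B\}$ has at most $de^{2s}$ points.

To each face $A$, assign a subset $B\subseteq A$ that minimizes $e^{s|B|}Z_B$. Comparison with the empty set gives $e^{s|B|}\le Z$. Each assigned set thus contributes at least $1/Z$ to the sum $Z$, so there are at most $Z^2$ assigned sets.

Comparison with $B\cup\{x\}$ for $x\in A\setminus B$ shows that the face $A\setminus B$ lies in $U_B$. Hence each $B$ is assigned to at most $\Pi(de^{2s})$ faces. ∎

The second step finds a small set containing many faces. We reveal some points of a random face until a long run of the following points is nearly independent. Conditioning in order to reduce dependence is the idea of the pinning lemma [17, 18].

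**Lemma 3** *Let $F$ be a complex on $Y$ dominated by $C$, and let $f_i$ be its number of faces of size $i$. Suppose $k\ge1$, $s\ge6$ and $f_k\ge e^sf_{k-1}>0$. Put $L=\ln(|Y|/k)$. Then $L\ge s$ and*
$$G(s)\ge\frac{ks^2}{16L}.$$

**Proof:** Put $m=ke^s$, so that $m\le de^s$. Let $(x_1,\dots,x_k)$ be uniform among the $k!f_k$ ordered faces of size $k$. For $0\le i<k$ and $y=(x_1,\dots,x_i)$, let $\nu_y$ be the conditional law of $x_{i+1}$. By symmetry, it is also the conditional law of every later coordinate.

Let $n_l(y)$ be the number of ordered faces of size $l$ beginning with $y$. Deleting the coordinate $x_{i+1}$ shows that $\nu_y(x)\le n_{k-1}(y)/n_k(y)$ for all $x$. Since $y$ has probability $n_k(y)/(k!f_k)$,
$$\mathbf E\,\nu_y(x_{i+1})\le\frac{(k-1)!f_{k-1}}{k!f_k}\le\frac1m.\tag{4}$$

Let $a_{i+1}=-\mathbf E\ln\nu_y(x_{i+1})$ be the conditional Shannon entropy of $x_{i+1}$ given $x_1,\dots,x_i$. Conditioning reduces entropy, so symmetry, (4) and Jensen's inequality give
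$$\ln|Y|\ge a_1\ge\dots\ge a_k\ge\ln m.$$
Thus $L\ge s$, and the $a_i$ lie in an interval of length $L-s$. This interval is covered by at most $4L/s$ intervals of length $s/4$. So we can fix $i$ and $j\ge ks/(4L)$ with
$$a_{i+1},\dots,a_{i+j}\ge a_{i+1}-s/4.\tag{5}$$

For each value of $y=(x_1,\dots,x_i)$, form a random set $U$ by including each point $x$ independently with probability $\pi_y(x)=\min(1,m\nu_y(x))$. Let $W_y$ be the expected number of faces of size $j$ in $U$. Let $\mu_y$ be the conditional law of $(x_{i+1},\dots,x_{i+j})$, which is supported on ordered faces. Then
$$j!\,W_y\ge\mathbf E_{z\sim\mu_y}\frac{\pi_y(z_1)\cdots\pi_y(z_j)}{\mu_y(z)}.$$
Take logarithms, apply Jensen's inequality, and average over $y$. By the chain rule for entropy and (5),
$$\mathbf E\ln(j!\,W_y)\ge\sum_{l=1}^ja_{i+l}+j\,\mathbf E\ln\pi_y(x_{i+1})\ge j\left(\mathbf E\ln\frac{\pi_y(x_{i+1})}{\nu_y(x_{i+1})}-\frac s4\right).$$
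Now $\pi_y/\nu_y\ge(\nu_y+1/m)^{-1}$, so by (4) and Jensen's inequality the last expectation is at least $\ln(m/2)$. Since $j!\le k^j$, some $y$ satisfies
$$\ln W_y\ge j(3s/4-\ln2).\tag{6}$$

On the other hand, let $m'=\lfloor m\rfloor$. A set with at most $m'$ points contains at most $\Pi(m)$ faces. By averaging over $m'$-subsets, a larger set $U$ contains at most $\Pi(m)\binom{|U|}j/\binom{m'}j$ faces of size $j$. Since $\sum_x\pi_y(x)\le m$, we have $\mathbf E\binom{|U|}j\le m^j/j!\le(em/j)^j$. Also $\binom{m'}j\ge(m/(2j))^j$. Therefore
$$W_y\le\big(1+(2e)^j\big)\Pi(m)\le e^{2j}e^{G(s)}.$$
Together with (6), this gives $G(s)\ge j(3s/4-\ln2-2)\ge js/4\ge ks^2/(16L)$. ∎

**Proposition 4** *For $1\le t\le T$,*
$$G(T)\le520\,(T/t)^2\,G(t).$$
*Consequently (1) holds.*

**Proof:** Note that $d\le\frac32G(t)$. If $t<12$, then $G(T)\le2dT\le3TG(t)\le36(T/t)^2G(t)$. So assume $t\ge12$ and put $s=t/2$.

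Take a dominated complex $F$ with $e^{G(T)}$ faces on a set $Y$ of at most $de^T$ points. Define $Z$ as in Lemma 2, and choose $k$ to maximize $f_ke^{-sk}$. Then $Z\le(d+1)f_ke^{-sk}$. If $k=0$, this gives $\ln Z\le d$.

If $k\ge1$, then $f_k\ge e^sf_{k-1}>0$, so Lemma 3 applies with $L\le T+\ln(d/k)$. Since $f_k\le e^{k(L+1)}$, we have $\ln Z\le d+kL$. When $L\le2T$, Lemma 3 gives
$$kL\le16(L/s)^2G(s)\le256(T/t)^2G(t).$$
When $L>2T$, we have $L<2\ln(d/k)$ and so $kL\le d$.

In every case $\ln Z\le2d+256(T/t)^2G(t)$. Lemma 2 now gives
$$G(T)\le4d+512(T/t)^2G(t)+G(t)\le520(T/t)^2G(t).$$
Inequality (1) follows by Proposition 3. ∎

In particular, there is an absolute constant $K$ such that
$$\sup_PN(\epsilon^2,C,P)\le\Big(\sup_PN(\epsilon,C,P)\Big)^K\qquad(\epsilon\le e^{-3}).$$
Nothing of the kind holds for an individual distribution, which may put mass $1-\epsilon/2$ on one point and the rest on a large shattered set.

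We next construct classes with quadratic growth. Random complexes were used to obtain small traces in [6]. Here we take the cliques of a random graph, and we count them by the method of [13].

**Proposition 5** *For every integer $k\ge1$ and real $T\ge4$, there is a complex $F$ on $\lfloor ke^T\rfloor$ points with the following properties:*

*(i) Every face has at most $32k$ points.*

*(ii) For $t\ge0$, every set of at most $ke^t$ points contains at most $\exp(2kt^2/T+t+24k)$ faces.*

*(iii) $kT/4\le\ln|F|\le9kT$.*

**Proof:** Let $n=\lfloor ke^T\rfloor$ and $q=e^{-T/(2k)}$. Form a random graph on $n$ vertices with edge probability $q^2$. Call it *sparse* if every set of $u\ge1$ vertices induces a subgraph of average degree less than $\max(q(u-1),32k)$.

Let $D(a\|p)$ be the relative entropy between Bernoulli laws. The inequalities $1-q\le\frac{1+q}2\ln\frac1q$ and $\ln(1+q)\le q/\sqrt{1+q}$ give
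$$D(q\|q^2)=q\ln\tfrac1q-(1-q)\ln(1+q)\ge\tfrac14\,q\ln\tfrac1q.$$
By convexity, $D(a\|q^2)/a$ is nondecreasing for $a\ge q^2$. So $D(a\|q^2)\ge aT/(8k)$ for $q\le a\le1$. By Chernoff's bound, a given set of $u$ vertices spans at least $x$ edges with probability at most $e^{-xT/(8k)}$, provided $x\ge q\binom u2$.

A set violating sparseness has $u>32k$ vertices and at least $\max(q\binom u2,16ku)$ edges. For such $u$ we have $\binom nu\le e^{Tu}$. Hence the graph fails to be sparse with probability at most
$$\sum_{u>32k}e^{Tu}e^{-2Tu}\le e^{-kT/2}.$$
A given $k$-set is a clique with probability $e^{-T(k-1)/2}\ge2e^{-kT/2}$. So with probability at least $e^{-kT/2}$, it is a clique and the graph is sparse. Some sparse graph therefore has at least
$$\binom nke^{-kT/2}\ge e^{k(T-1)-kT/2}\ge e^{kT/4}$$
cliques. Let $F$ be the complex of cliques of this graph. We have the lower bound in (iii), and sparseness gives (i).

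For (ii), order each vertex set $V$ by repeatedly removing a vertex of least degree in what remains, breaking ties by a fixed rule. Each vertex then has fewer than $\max(q|V|,32k)$ later neighbors.

Let $|U|\le ke^t$, let $A\subseteq U$ be a clique, and put $U_0=U$. While $|U_i|>32k$ and $A$ meets $U_i$, let $v_i$ be the first vertex of $A$ in the order of $U_i$, and let $U_{i+1}$ be the set of its later neighbors in $U_i$. Let $B$ be the set of chosen vertices. Whenever $v_i$ is chosen we have $32k<|U_i|\le q^ike^t$. Hence $|B|\le\ell$, where $\ell=2kt/T+1$.

Running the procedure on $B$ in place of $A$ produces the same sets $U_i$, so $B$ determines the last of them. The set $A\setminus B$ lies in this last set, and is empty unless that set has at most $32k$ vertices. So each $B$ arises from at most $2^{32k}$ cliques. By (3) with $z=e^{-t}$, there are at most $e^{\ell t+k}$ choices of $B$. This proves (ii). Taking $t=T$ gives the upper bound in (iii). ∎

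We can now state the characterization.

**Definition 3 (Admissible Rate)** *Let $\phi$ be a positive function on $[1,\infty)$, and let $\phi_\infty=\sup\phi$, which may be infinite. We call $\phi$* admissible for $d$ *if:*

*(a) $\phi(t)$ is nondecreasing and $\phi(t)/t^2$ is nonincreasing;*

*(b) $d/2\le\phi(t)\le2dt$ for all $t$;*

*(c) $\phi(t)\ge\min(t,\phi_\infty)$ for all $t$.*

Condition (b) restates the known bounds. Condition (c) says that the entropy is at least of order $\ln(1/\epsilon)$ until the class is exhausted. The only new restriction is the second half of (a).

**Proposition 6** *Let $d\ge1$ be an integer.*

*(i) For every class of VC dimension $d$, there is a function $\phi$ admissible for $d$ with $H(t)\asymp\phi(t)$ for all $t\ge3$.*

*(ii) For every $\phi$ admissible for $d$, there is a countable class of finite sets, with VC dimension between $2d$ and $64d$, such that $H(t)\asymp\phi(t)$ for all $t\ge3$.*

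**Proof:** By Proposition 3, it suffices to prove both parts with $G$ in place of $H$.

(i) Define
$$\phi(t)=\sup_{s\ge1}\,\min(1,t^2/s^2)\,G(s).$$
By Proposition 4, $G\le\phi\le520\,G$. Each function $t\mapsto\min(1,t^2/s^2)$ satisfies (a), so $\phi$ does. Conditions (b) and (c) follow from parts (i) and (ii) of Lemma 1, since $s\min(1,t^2/s^2)\le t$ and $\phi_\infty=\sup G$.

(ii) For each $T\in\{4,8,16,\dots\}$ with $T\le\phi_\infty$, put $k_T=\lfloor\phi(T)/T\rfloor$. Conditions (b) and (c) give $1\le k_T\le2d$. Let $F_T$ be the complex of Proposition 5 with parameters $k_T$ and $T$, and let $F_0$ consist of all subsets of a set of $2d$ points. Place these complexes on disjoint ground sets, and let $C$ be their union.

The VC dimension $d'$ of $C$ is the size of its largest member, so $2d\le d'\le64d$. Fix $t\ge1$. We must show that $G(t)=\ln\Pi(d'e^t)$ has the order of $\phi(t)$.

For the lower bound, let $t^*=\min(t,\phi_\infty)$. If $t^*<4$, then $\phi(t)\le8d\lesssim G(t)$. Otherwise $\phi(t^*)=\phi(t)$ by (c), and one of our values $T$ lies in $(t^*/2,t^*]$. The complex $F_T$ has at most $d'e^t$ points, so (a) gives
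$$G(t)\ge k_TT/4\ge\phi(T)/8\ge\phi(t)/32.$$

For the upper bound, suppose first that $t>\phi_\infty$. Then $\phi(t)=\phi_\infty$. There are at most $\phi_\infty$ complexes $F_T$, each with at most $e^{9\phi_\infty}$ faces. Hence $G(t)\le\ln|C|\lesssim\phi_\infty+d\lesssim\phi(t)$.

Now suppose $t\le\phi_\infty$, so that $t\le\phi(t)$. Let $|U|\le d'e^t$. If $T\le t$, then $\ln|F_T|\le9\phi(t)$. If $T>t$, put $\lambda=\ln(d'/k_T)\ge0$. By Proposition 5(ii), the logarithm of the number of faces of $F_T$ in $U$ is at most
$$\frac{2k_T(t+\lambda)^2}T+t+\lambda+24k_T\le\frac{4k_Tt^2}T+k_T\lambda^2+t+\lambda+24k_T.$$
Here $k_Tt^2/T\le\phi(T)t^2/T^2\le\phi(t)$ by (a), and each of $k_T\lambda^2$, $\lambda$ and $k_T$ is at most $d'$. So every one of our complexes, including $F_0$, has $e^{O(\phi(t))}$ faces in $U$. The set $U$ meets at most $d'e^t=e^{O(\phi(t))}$ of the ground sets. Therefore $G(t)\lesssim\phi(t)$. ∎

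For example, let $9\le T\le d$ and take
$$\phi(t)=d\,\min\big(T,\max(1,t^2/T)\big).$$
This function is admissible. The resulting class meets the lower bound, $H(t)\asymp d$, up to $t=\sqrt T$, and it meets the upper bound, $H(T)\asymp dT$, at $t=T$. By (1), no class can make this transition faster. In particular, the exponent 2 in (1) cannot be lowered.

We finish with the extremal problem studied in [2]. Let $\tau(n,M,m)$ be the least value of $\Pi(m)$ over all families of at least $M$ subsets of an $n$-point set. Let $k$ be the least integer with $\sum_{i\le k}\binom ni\ge M$. By Sauer's lemma, $\tau=2^m$ for $m\le k$. For $M\le n+1$ we have $\tau=\min(M,m+1)$, by the proof of Lemma 1(ii) and the example of the empty set with singletons. The next result covers all remaining cases.

**Proposition 7** *If $n+1<M\le2^n$ and $k\le m\le n$, then*
$$\ln\tau(n,M,m)\asymp k+\ln m+\frac{k\ln^2(m/k)}{\ln(en/k)}.$$

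**Proof:** Put $s=\ln(m/k)$ and $T=\ln(en/k)$. Since $k\ge2$, the definition of $k$ gives $kT\lesssim\ln M\le kT$.

Any family of at least $M$ sets has dimension $d\ge k$, and $\Pi(m)\ge\max(2^k,m+1)$. For the lower bound it remains to show $\ln\Pi(m)\gtrsim ks^2/T$, and we may assume $s\ge2$. If $d\ge ke^{s/2}$, then $\ln\Pi(m)\ge\min(d,m)\ln2\gtrsim ks^2$. Otherwise $\ln(m/d)\ge s/2$ and $\ln(n/d)\le T$, so Proposition 4 gives $\ln\Pi(m)\gtrsim(s/T)^2\ln M\gtrsim ks^2/T$.

For the upper bound, if $T\le8$ then $\ln\tau\le n\lesssim k$. Otherwise, apply Proposition 5 with parameters $8k$ and $\ln(n/(8k))\ge T/2$. The resulting complex has $n$ points and at least $e^{kT}\ge M$ faces, and it satisfies $\ln\Pi(m)\le32ks^2/T+s+192k$. ∎

For instance, for fixed $r>1$ and $0<a<1$ and large $n$, we get $\tau(n,n^r,n^a)=n^{\Theta(a+a^2r)}$, with absolute constants in the exponent.

## 5 Summary

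It was first shown that the worst-case metric entropy of any class of VC dimension $d$ has the order of $\ln\Pi(d/\epsilon)$. The largest possible gap between these two quantities was found to within $O(d)$, and a single distribution was shown to attain this order at every accuracy. We then determined, up to absolute constants, all functions that occur as the worst-case entropy. Apart from elementary restrictions, the only requirement is that the entropy grow at most quadratically in $\ln(1/\epsilon)$ between any two accuracies.

We close with some related work and the limits of these results. For real-valued classes, Rudelson and Vershynin [19] showed that the worst-case entropy is equivalent to the scale-sensitive dimension under a regularity assumption on that dimension. Classes of sets do not satisfy the assumption, and Proposition 3 supplies the corresponding equivalence for them. The results of [2, 6, 8] are more precise than Proposition 7 in the ranges that they treat. We have not optimized our constants, and we do not know the least $K$ for which squaring the accuracy raises the worst-case covering number to at most the power $K$.
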